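\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ehat}{\hat{\mathbb{E}}}
\newcommand{\Vhat}{\hat{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\Xbar}{\bar{X}_n}
\newcommand{\Cb}{C_{b.\mathrm{Lip}}}
\DeclareMathOperator{\dist}{dist}

\title{Exponential concentration under sublinear expectations\\
without martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

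\begin{document}
\maketitle

\begin{abstract}
Seyoum recently proved a Bernstein inequality for bounded independent
$\R^d$-valued random vectors under a regular sublinear expectation. It
controls the distance from the sample mean to the Minkowski average of
the expectation sets, and its proof combines a martingale reduction with
the matrix Freedman inequality. We give a short proof that uses neither.
It consists of one application of the convexity of $\cosh\sqrt{z}$ and
an induction on the definition of independence. Under the same
assumptions we obtain the same exponent, with the prefactor $2$ in place
of $d+1$. Seyoum's Azuma--Hoeffding and covering-based Bernstein bounds
follow, and a scalar example shows that the coefficient of the variance
in the exponent cannot be improved.
\end{abstract}

\section{Introduction}\label{sec:intro}

A regular sublinear expectation is an upper expectation
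$\Ehat=\sup_{P\in\cP}E_P$ over a family $\cP$ of probability measures,
and it comes with the capacity $\Vhat(A)=\sup_{P\in\cP}P(A)$. A random
vector $X_i$ in $\R^d$ then has a set of possible means,
$\Theta_i=\{E_P[X_i]:P\in\cP\}$. When $X_1,\dots,X_n$ are independent in
Peng's sense, the law of large numbers places the sample mean
$\Xbar=\frac1n\sum_i X_i$ near the set
$\Theta=\frac1n(\Theta_1+\dots+\Theta_n)$. Put
\[
\rho_\Theta(x)=\dist(x,\Theta),\qquad
\bar\sigma_n^2=\max_{i\le n}\inf_{\theta\in\Theta_i}
\Ehat\bigl[|X_i-\theta|^2\bigr].
\]
Li and Hu~\cite{LiHu} proved that
$\Ehat[\rho_\Theta^2(\Xbar)]\le\bar\sigma_n^2/n$ for square-integrable
vectors. For $|X_i|\le M$, Seyoum~\cite{Seyoum} obtained three
exponential tail bounds. The strongest, which implies the other two, is
\cite[Theorem~5.1]{Seyoum}:
\begin{equation}\label{eq:seyoum}
\Vhat\bigl(\rho_\Theta(\Xbar)>t\bigr)\le
(d+1)\exp\left(-\frac{nt^2}{2\bar\sigma_n^2+\frac{4Mt}{3}}\right),
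\qquad t>0.
\end{equation}

The proof in \cite{Seyoum} fixes $P\in\cP$ for the whole sequence. Under
a fixed $P$ the vectors need not be independent, so one has to control
their conditional means and variances and then invoke an inequality for
vector-valued martingales. We avoid this by following the distance from
$X_1+\dots+X_i$ to $\Theta_1+\dots+\Theta_i$ as $i$ increases. Peng's
independence freezes the past \emph{before} a measure is chosen for the
next vector. That vector can therefore be centred at its ordinary mean,
which lies in $\Theta_i$ by definition, and no conditional expectation
is ever formed.

\subsection{Main results}\label{sec:results}

In (i)--(iii), the vectors $X_1,\dots,X_n$ are independent under a
regular sublinear expectation and $t>0$.

\begin{enumerate}[(i)]
\item \textit{General principle} (Theorem~\ref{thm:general}). For
integrable vectors, a bound on their centred exponential moments that is
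uniform over $\cP$ gives a tail bound for $\rho_\Theta(\Xbar)$.

\item \textit{Dimension-free Bernstein inequality}
(Theorem~\ref{thm:main}). If $|X_i|\le M$, then
\[
\Vhat\bigl(\rho_\Theta(\Xbar)\ge t\bigr)\le
2\exp\left(-\frac{nt^2}{2\bar\sigma_n^2+\frac{4Mt}{3}}\right).
\]
This contains \eqref{eq:seyoum} and \cite[Corollary~4.3]{Seyoum}.

\item \textit{Azuma--Hoeffding inequality} (Corollary~\ref{cor:azuma}).
If $|X_i|\le M$, the same capacity is at most
$2\exp(-3nt^2/(14M^2))$. This contains \cite[Corollary~4.2]{Seyoum}.

\item \textit{Optimality} (Proposition~\ref{prop:lower}). A scalar
example on a finite space gives the lower bound of
\cite[Theorem~6.3]{Seyoum} and shows that the coefficient $2$ of
$\bar\sigma_n^2$ in (ii) cannot be lowered.
\end{enumerate}

The complete proof of (ii) consists of Lemma~\ref{lem:step},
Theorem~\ref{thm:general} and the choice of a parameter in
Theorem~\ref{thm:main}. The only result we quote for it is the
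representation $\Ehat=\sup_P E_P$, which is already needed to define
$\Vhat$ and $\Theta_i$.

\subsection{Related work}\label{sec:related}

Rates in Peng's law of large numbers are given in \cite{FPSS,HLL,LiHu},
and scalar exponential inequalities in \cite{Zhang}. The proof of
\eqref{eq:seyoum} in \cite{Seyoum} has four ingredients:
\begin{enumerate}[(1),nosep]
\item the bound on conditional expectations in
\cite[Proposition~2.1]{HLL};
\item the theorem that conditional means lie in $\Theta_i$
\cite[Theorem~3.1]{LiHu};
\item the resulting reduction to a martingale with controlled
conditional variances;
\item Tropp's matrix Freedman inequality \cite{Tropp}, which rests on
Lieb's concavity theorem.
\end{enumerate}
The shortest route we know from the existing literature keeps (1)--(3)
and replaces (4) by Pinelis's inequality \cite[Theorem~3.4]{Pinelis}.
That route also gives the prefactor $2$, so our contribution is the
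proof. We dispense with (1)--(3) altogether, and all that remains of (4)
is the elementary Lemma~\ref{lem:step}.

Several ideas are borrowed. The potential $\cosh(\lambda|x|)$ and the
statement of Lemma~\ref{lem:step} are due to Pinelis and Sakhanenko
\cite{PS} and Pinelis \cite[proof of Theorem~3.2]{Pinelis}. The latter
treats all $2$-smooth spaces, by deriving a second-order differential
inequality along segments and integrating it. We use a chord bound
instead, as in Hoeffding's lemma \cite{Hoeffding}. The intermediate
inequality \eqref{eq:cosines} is known as the $2\times2$ case of the
Golden--Thompson inequality \cite[Section~2.1]{FT}. Convexity in the
cosine of the angle is also used by Ju\v{s}kevi\v{c}ius and
\v{S}ileikis \cite[Lemma~6]{JS}, for Hoeffding-type bounds with no
variance term. Following the distance to a target set one step at a time
goes back to Blackwell \cite{Blackwell}. Finally, iterating the
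definition of independence is a standard device for sublinear
expectations; see \cite{Zhang}, and \cite[Theorem~4.3]{GuZhang} for
moments of vectors with fixed centres. What matters here is that the
centre moves with the measure.

\section{Preliminaries}\label{sec:prelim}

Let $\Omega$ be a complete separable metric space, and let $\Cb$ denote
bounded Lipschitz functions. A \emph{regular sublinear expectation} is a
monotone, subadditive, positively homogeneous functional $\Ehat$ on
$\Cb(\Omega)$ that preserves constants and satisfies
$\Ehat[\xi_k]\downarrow0$ whenever $\xi_k\downarrow0$. Write
$L^1(\Omega)$ for the completion of $\Cb(\Omega)$ in the norm
$\Ehat[|\cdot|]$. By \cite{DHP,HuPeng}, there is a convex, weakly
compact set $\cP$ of Borel probability measures such that
\[
\Ehat[\xi]=\sup_{P\in\cP}E_P[\xi],\qquad \xi\in L^1(\Omega).
\]
We use the same formula for nonnegative Borel $\xi$. The condition
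$|X_i|\le M$, with $M>0$, is required to hold $P$-a.s.\ for every
$P\in\cP$.

\begin{definition}[Independence \cite{Peng}]\label{def:ind}
Vectors $X_1,\dots,X_n\in L^1(\Omega;\R^d)$ are \emph{independent} if,
for $2\le i\le n$ and $\psi\in\Cb(\R^{di})$,
\[
\Ehat[\psi(X_1,\dots,X_i)]
=\Ehat\Bigl[\Ehat[\psi(x,X_i)]\big|_{x=(X_1,\dots,X_{i-1})}\Bigr].
\]
\end{definition}

Set $S_0=0$ and $S_i=X_1+\dots+X_i$. We need only the special case
\begin{equation}\label{eq:ind}
\Ehat[f(S_i)]=\Ehat\Bigl[\Ehat[f(s+X_i)]\big|_{s=S_{i-1}}\Bigr],
\qquad f\in\Cb(\R^d),\quad 1\le i\le n,
\end{equation}
which is trivial for $i=1$.

For bounded vectors let
$v_n=\max_{i\le n}\sup_{P\in\cP}E_P[|X_i-E_P[X_i]|^2]$. Since
$E_P[|X_i-E_P[X_i]|^2]\le E_P[|X_i-\theta|^2]$ for every
$\theta\in\R^d$, we have
\begin{equation}\label{eq:var}
v_n\le\bar\sigma_n^2,\qquad\text{and}\qquad
v_n\le M^2\ \text{ if }|X_i|\le M\text{ for all }i.
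\end{equation}

One may also define $\Theta_i$, as in \cite[(2.1)]{Seyoum}, to be the
set of $\theta$ with $\ip{p}{\theta}\le\Ehat[\ip{p}{X_i}]$ for all $p$.
Our upper bounds use only that $E_P[X_i]\in\Theta_i$ for all $P\in\cP$,
which is immediate from either definition.

\section{One-step estimate}\label{sec:step}

This section concerns a single random vector under an ordinary
expectation $E$.

\begin{lemma}[One step]\label{lem:step}
Let $Y$ be a random vector in $\R^d$ with $E[Y]=0$ and
$E[e^{|Y|}]<\infty$. For every $x\in\R^d$,
\[
E\bigl[\cosh|x+Y|\bigr]\le E\bigl[e^{|Y|}-|Y|\bigr]\,\cosh|x|.
\]
\end{lemma}

\begin{proof}
Write $x=au$ and $Y=bw$, where $a=|x|$, $b=|Y|$ and $u,w$ are unit
vectors (fixed arbitrarily when the length is zero). With
$\gamma=\ip{u}{w}\in[-1,1]$,
\[
|x+Y|^2=\tfrac{1+\gamma}{2}(a+b)^2+\tfrac{1-\gamma}{2}(a-b)^2.
\]
The function $\cosh\sqrt z=\sum_{k\ge0}z^k/(2k)!$ is convex on
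$[0,\infty)$, so
\begin{equation}\label{eq:cosines}
\cosh|x+Y|
\le\tfrac{1+\gamma}{2}\cosh(a+b)+\tfrac{1-\gamma}{2}\cosh(a-b)
=\cosh a\cosh b+\gamma\sinh a\sinh b.
\end{equation}
Because $\sinh b\ge b$, we have
$\gamma\sinh b\le\ip{u}{Y}+(\sinh b-b)$. Together with
$0\le\sinh a\le\cosh a$, this gives
\[
\cosh|x+Y|\le(e^b-b)\cosh a+\ip{u}{Y}\sinh a.
\]
The last term has mean zero.
\end{proof}

\section{Concentration by iteration}\label{sec:iteration}

We apply the lemma to the distance from $S_i$ to
$\Theta_1+\dots+\Theta_i$. Capping the potential at the level used in
Markov's inequality makes it an admissible test function in
\eqref{eq:ind}.

\begin{theorem}[General principle]\label{thm:general}
Let $X_1,\dots,X_n\in L^1(\Omega;\R^d)$ be independent under $\Ehat$.
Suppose that $\lambda>0$ and $c\in[1,\infty)$ satisfy
\begin{equation}\label{eq:hyp}
E_P\bigl[e^{\lambda|Y|}-\lambda|Y|\bigr]\le c,
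\qquad\text{where }Y=X_i-E_P[X_i],
\end{equation}
for all $i\le n$ and $P\in\cP$. Then, for every $t>0$,
\[
\Vhat\bigl(\rho_\Theta(\Xbar)\ge t\bigr)
\le\frac{c^n}{\cosh(\lambda nt)}.
\]
\end{theorem}

\begin{proof}
Let $K_0=\{0\}$, $K_i=K_{i-1}+\Theta_i$ and $N=\cosh(\lambda nt)$. The
functions
\[
f_i(s)=\min\bigl\{N,\ \cosh\bigl(\lambda\dist(s,K_i)\bigr)\bigr\},
\qquad s\in\R^d,
\]
are bounded and Lipschitz.

Fix $i\ge1$, $s\in\R^d$, $P\in\cP$ and $k\in K_{i-1}$, and put
$Y=X_i-E_P[X_i]$. Since $k+E_P[X_i]\in K_i$, we have
$\dist(s+X_i,K_i)\le|s-k+Y|$. Lemma~\ref{lem:step}, applied to
$\lambda(s-k)$ and $\lambda Y$, gives
\[
E_P[f_i(s+X_i)]\le c\cosh(\lambda|s-k|).
\]
The left side is also at most $N\le cN$. Taking the infimum over $k$ and
the supremum over $P$, we get
\[
\Ehat[f_i(s+X_i)]\le c\,f_{i-1}(s)\qquad\text{for all }s\in\R^d.
\]
By \eqref{eq:ind}, $\Ehat[f_i(S_i)]\le c\,\Ehat[f_{i-1}(S_{i-1})]$.
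As $f_0(0)=1$, it follows that
\begin{equation}\label{eq:potential}
\Ehat[f_n(S_n)]\le c^n.
\end{equation}
Finally, $K_n=n\Theta$, so $f_n(S_n)=N$ on the event
$\{\rho_\Theta(\Xbar)\ge t\}$. By Markov's inequality, this event has
probability at most $c^n/N$ under every $P\in\cP$.
\end{proof}

\section{Dimension-free bound}\label{sec:main}

It remains to choose $\lambda$, which is done exactly as for the
classical Bernstein inequality.

\begin{theorem}[Bernstein inequality]\label{thm:main}
Let $X_1,\dots,X_n\in L^1(\Omega;\R^d)$ be independent under $\Ehat$,
with $|X_i|\le M$. For every $t>0$,
\[
\Vhat\bigl(\rho_\Theta(\Xbar)\ge t\bigr)
\le2\exp\left(-\frac{nt^2}{2v_n+\frac{4Mt}{3}}\right)
\le2\exp\left(-\frac{nt^2}{2\bar\sigma_n^2+\frac{4Mt}{3}}\right).
\]
\end{theorem}

\begin{proof}
Fix $v>v_n$ and put $B=2M/3$. Each $Y=X_i-E_P[X_i]$ satisfies
$|Y|\le3B$ and $E_P[|Y|^2]\le v$. Since $k!\ge2\cdot3^{k-2}$ for
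$k\ge2$, we have, for $0<\lambda<1/B$,
\begin{equation}\label{eq:series}
E_P\bigl[e^{\lambda|Y|}-\lambda|Y|\bigr]
=1+\sum_{k\ge2}\frac{\lambda^kE_P[|Y|^k]}{k!}
\le1+\frac{\lambda^2v}{2(1-\lambda B)}.
\end{equation}
For $\lambda=t/(v+Bt)$ the right side equals $1+\lambda t/2$, so
\eqref{eq:hyp} holds with $c=e^{\lambda t/2}$.
Theorem~\ref{thm:general} and $\cosh z\ge e^z/2$ yield
\[
\Vhat\bigl(\rho_\Theta(\Xbar)\ge t\bigr)\le2e^{-n\lambda t/2}
=2\exp\left(-\frac{nt^2}{2v+2Bt}\right).
\]
Let $v\downarrow v_n$, and use \eqref{eq:var} for the second inequality.
\end{proof}

Since $2\le d+1$, this proves \eqref{eq:seyoum}. It also proves the
weaker bound $2\cdot5^d\exp(-nt^2/(8\bar\sigma_n^2+8Mt/3))$ of
\cite[Corollary~4.3]{Seyoum}. The auxiliary covering theorem
\cite[Theorem~4.1]{Seyoum} is not needed, and we do not reprove it.

\begin{corollary}[Azuma--Hoeffding inequality]\label{cor:azuma}
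Under the assumptions of Theorem~\ref{thm:main}, for every $t>0$,
\[
\Vhat\bigl(\rho_\Theta(\Xbar)\ge t\bigr)
\le2\exp\left(-\frac{3nt^2}{14M^2}\right)
\le2\cdot5^d\exp\left(-\frac{nt^2}{32M^2}\right).
\]
\end{corollary}

\begin{proof}
We have $\rho_\Theta(\Xbar)\le2M$, so we may assume $t\le2M$. Then
$2v_n+4Mt/3\le14M^2/3$ by \eqref{eq:var}.
\end{proof}

\begin{remark}[The moment bound]
For $|X_i|\le M$, take $t=2M$ in \eqref{eq:potential}, so that the cap
is inactive, and let $c$ be the right side of \eqref{eq:series}. Since
$\cosh z\ge1+z^2/2$,
\[
1+\tfrac12\lambda^2n^2\,\Ehat[\rho_\Theta^2(\Xbar)]
\le\left(1+\frac{\lambda^2v}{2(1-\lambda B)}\right)^n.
\]
Comparing the terms of order $\lambda^2$ as $\lambda\downarrow0$, and
then letting $v\downarrow v_n$, gives
$\Ehat[\rho_\Theta^2(\Xbar)]\le\bar\sigma_n^2/n$. Thus for bounded
vectors we recover the inequality of Li and Hu with its exact constant.
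\end{remark}

\begin{remark}[Unbounded vectors]
Boundedness enters Theorem~\ref{thm:main} only through
\eqref{eq:series}. Suppose instead that the independent vectors satisfy
Bernstein's condition: for some $v,B>0$,
\[
E_P\bigl[|X_i-E_P[X_i]|^k\bigr]\le\tfrac12k!\,vB^{k-2}
\qquad(k\ge2,\ i\le n,\ P\in\cP).
\]
Then \eqref{eq:series} still holds, and the same proof gives the tail
bound $2\exp(-nt^2/(2v+2Bt))$.
\end{remark}

\section{Optimality}\label{sec:sharp}

This section is not used in the upper bounds. Part~(a) below implies the
lower bound $\frac14\exp(-2nt^2/\sigma^2)$ stated in
\cite[Theorem~6.3]{Seyoum}, on the same range of $t$.

\begin{proposition}[Lower bounds]\label{prop:lower}
\leavevmode
\begin{enumerate}[\upshape(a)]
\item For $a\ge0$, $\sigma>0$ and $n\ge1$, there are independent real
random variables under a regular sublinear expectation with
$|X_i|\le a+\sigma$, $\Theta_i=[-a,a]$ and
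\[
\Vhat\bigl(\rho_\Theta(\Xbar)>t\bigr)\ge\tfrac14
\qquad\text{for }0<t\le\sigma/(4\sqrt n).
\]
\item Let $C,\alpha,\beta>0$. If the bound
$C\exp(-nt^2/(\alpha\bar\sigma_n^2+\beta Mt))$ holds for all $n$, all
$t>0$ and all real random variables as in Theorem~\ref{thm:main}, then
$\alpha\ge2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $Q_+$ and $Q_-$ be uniform on $\{a-\sigma,a+\sigma\}$ and
$\{-a-\sigma,-a+\sigma\}$ respectively. Let $A$ be the union of these
two sets, and let $X_i$ be the coordinates on the finite space
$\Omega=A^n$. Define $\cP$ to be the set of laws under which the
conditional law of each $X_i$, given the earlier coordinates, is a
mixture of $Q_+$ and $Q_-$. Equivalently, for each history $h$, the
vector $(P((X_1,\dots,X_i)=(h,x)))_{x\in A}$ lies in the closed convex
cone generated by $Q_\pm$. Hence $\cP$ is convex and compact, and
$\Ehat=\sup_PE_P$ is regular because $\Omega$ is finite. The mixture can
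be chosen separately for each history, so in
$\sup_PE_P[\psi(X_1,\dots,X_i)]$ we may optimise the law of $X_i$ first.
This is Definition~\ref{def:ind}. Clearly $\Theta_i=[-a,a]$.

Under $Q_+^{\otimes n}\in\cP$ we have $\Xbar=a+\sigma R_n/n$, where
$R_n$ is a sum of $n$ independent fair signs. By symmetry, it suffices
to show that $|R_n|\le\sqrt n/4$ has probability at most $1/2$. For
$n<16$ this event is $\{R_n=0\}$, and the claim is clear. For $n\ge16$
it involves at most $\sqrt n/4+1$ values of $R_n$. Each has probability
at most $2^{-n}\binom{n}{\lfloor n/2\rfloor}\le n^{-1/2}$, for a total
of at most $1/4+n^{-1/2}\le1/2$.

(b) Take $a=0$ and $\sigma=1$, so that $\Theta=\{0\}$ and
$M=\bar\sigma_n^2=1$. Put $t=z/\sqrt n$ and let $n\to\infty$. By the
central limit theorem, a standard normal variable $G$ satisfies
$\Pr(|G|>z)\le Ce^{-z^2/\alpha}$ for all $z>0$. Letting $z\to\infty$
forces $\alpha\ge2$.
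\end{proof}

\begin{remark}[Dependence on the past]
The example in \cite[Lemma~6.1]{Seyoum} uses mixtures of products of
uniform laws on $[\mu_i-r,\mu_i+r]$ with $|\mu_i|\le a$. That family
does not satisfy Definition~\ref{def:ind} when $0<a<r$: it gives
$\Ehat[X_1X_2]=a^2$, whereas the iterated expectation is
$a\,\Ehat[|X_1|]>a^2$. This is why our conditional laws are allowed to
depend on the history.
\end{remark}

\section{Discussion and open problems}\label{sec:discussion}

The proof separates the two features of the problem. Euclidean geometry
enters only through \eqref{eq:cosines}, which involves just two vectors
and so does not see the dimension. Mean uncertainty enters only through
the inclusion $K_{i-1}+E_P[X_i]\subset K_i$.

We leave two questions open. Proposition~\ref{prop:lower} settles the
coefficient of the variance, but we have not determined the best
coefficient of $Mt$. Also, $v_n$ is the largest trace of a covariance
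matrix. For classical independent sums, the fluctuations of the norm
about its mean are governed by the largest eigenvalue instead, and it
would be interesting to have an equally short proof of such a refinement
for $\rho_\Theta$.

\end{document}
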